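\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\hbg}{\hat{\mathbf{g}}}
\newcommand{\bbx}{\bar{\mathbf{x}}}
\newcommand{\bby}{\bar{\mathbf{y}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
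\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\smax}{smax}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Linear Speed-up of Convex SGD under Isotropic Gaussian Noise\\ Takes $\Theta(N)$ Communication Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often $N$ workers, each computing $T$ stochastic gradients of the same convex function, must communicate to match SGD synchronized at every step. For smooth, strongly convex objectives with condition number $\kappa$, it is known that $O(\kappa N)$ rounds give a linear speed-up, however large $T$ is. Without strong convexity, and with only a bound on the noise variance, every algorithm needs polynomially many rounds in $T$ in high dimension. We show that this obstruction disappears when the noise is additive, isotropic and Gaussian. In that case $N$ rounds recover the guarantee of synchronized SGD up to a universal constant. This holds for every sum of a smooth convex function and a Lipschitz convex function, in every dimension, and for every $T\ge 2N$. Our workers run plain SGD and are never reset to their average. At each communication they are all translated by one momentum vector. We also prove a matching lower bound for all algorithms: in high dimension and for large $T$, the best worst-case speed-up on smooth convex functions with $R$ rounds is $\Theta(\min\{N,R\})$. For smooth objectives, the upper bound extends asymptotically to unknown non-Gaussian noise with an isotropic bound on its covariance and a bounded fourth moment.
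\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes a convex function $f:\R^d\to\R$ by repeating the step
\[
\bx^{t+1}=\bx^t-\gamma\,\hbg^t ,
\]
where $\hbg^t$ is an unbiased estimate of a subgradient at $\bx^t$ with variance $\sigma^2$. If $N$ workers average independent estimates at every step, the variance drops to $\sigma^2/N$. Suppose $f$ is the sum of an $L$-smooth and a $G$-Lipschitz convex function, with a minimizer within distance $D$ of the initial point. After $T$ steps, this synchronized method has error of order
\begin{equation}\label{eq:sync}
\frac{LD^2}{T}+\frac{GD}{\sqrt T}+\frac{\sigma D}{\sqrt{NT}}
\end{equation}
\citep{dekel,lan}. The last term is what one worker would obtain from $NT$ steps, and attaining it is called a \emph{linear speed-up}. The price is $T$ rounds of communication.

Local SGD lowers this price by letting the workers take many steps between averagings. \citet{sop} proved that, for smooth and strongly convex $f$ with condition number $\kappa$, it has a linear speed-up with $O(\kappa N)$ rounds, a number that does not depend on $T$. Their simulations with Gaussian noise suggest that the linear dependence on $N$ cannot be improved. This raises two questions. Is there a bound that depends on the number of workers \emph{alone}, and so holds without smoothness or strong convexity? And is $N$ a limit for one algorithm, or for all of them?

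The first question appears to have a negative answer. \citet{wbss} showed that on smooth convex functions in high dimension, no algorithm improves on the better of accelerated mini-batch SGD and a single worker, up to a factor $\log^2N$. A linear speed-up then takes about $(NT)^{1/4}$ rounds. Their proof, however, uses a very particular noise, which hides the informative part of the gradient on almost every query.

We answer both questions for additive isotropic Gaussian noise. Our contributions are as follows.
\begin{enumerate}
\item We give a variant of Local SGD that attains \eqref{eq:sync}, up to a universal constant, with $N$ communication rounds whenever $T\ge 2N$ (Theorem~\ref{thm:upper}). The number of rounds does not depend on $T$, $d$, $L$, $G$ or $\sigma$. For strongly convex objectives we obtain the analogous result with $O(N)$ rounds. The factor $\kappa$ disappears from both the number of rounds and the noise term (Corollary~\ref{cor:sc}).
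\item We show that no algorithm has a better noise term. In dimension of order $R^3\log(NT)$ and for large $T$, the worst-case error after $R$ rounds is $\Omega(\sigma D/\sqrt{RT})$, however many workers there are (Theorem~\ref{thm:lower}). So $\Theta(N)$ rounds are necessary and sufficient, with no logarithmic gap. The necessity persists under strong convexity once $\kappa$ is of order $N^2$.
\item For smooth objectives, we extend the first result to noise with an unknown, point-dependent law, covariance at most $(\sigma^2/d)I$ and a bounded fourth moment (Theorem~\ref{thm:general}). Here the coefficient of the $1/T$ term may depend on $d$ and $N$.
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Communication rounds for a linear speed-up when $T$ is large. In the convex rows of earlier work, the dependence on $L$, $D$ and $\sigma$ is hidden. Lower bounds hold in high dimension.}
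\label{tab:comparison}
\begin{tabular}{@{}llll@{}}
\toprule
Method & Objective & Rounds $R$ & Noise\\
\midrule
Local SGD \citep{sop} & smooth, strongly convex & $O(\kappa N)$ & variance bound\\
FedAc \citep{fedac} & smooth, strongly convex & $N^{1/3}\,\mathrm{poly}(\kappa,\log T)$ & variance bound\\
Local SGD \citep{khaled,wood20} & smooth, convex & $O(N^{3/2}T^{1/2})$ & variance bound\\
Accelerated mini-batch \citep{cotter,lan} & smooth, convex & $O((NT)^{1/4})$ & variance bound\\
Any algorithm \citep{wbss} & smooth, convex & $\Omega((NT)^{1/4}/\log N)$ & variance bound\\
\midrule
\textbf{Theorem~\ref{thm:upper}} & smooth $+$ Lipschitz, convex & $N$ & isotropic Gaussian\\
\textbf{Theorem~\ref{thm:lower}}, any algorithm & smooth, convex & $\Omega(N)$ & isotropic Gaussian\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:comparison} places these results next to earlier ones. After a review of related work, Section~\ref{sec:problem} describes the model and the algorithm, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

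\subsection{Related work}

The linear speed-up of Local SGD on strongly convex problems was established by \citet{stich} and sharpened in \citep{khaled,wood20,sop}. \citet{fedac} reduced the dependence on $N$ by acceleration, at the cost of factors depending on $\kappa$ and $T$. For smooth convex objectives, \citet{glasgow} showed that the known analysis of Local SGD with a constant step-size is tight. The bias behind their bound already occurs with Gaussian noise, so a change of algorithm is needed in our setting as well. \citet{dahan} use variance reduction to remove the dependence of the communication on the number of samples, in a model where each stochastic gradient is the gradient of a smooth random function. Our objective need not be smooth, and our oracle cannot be called twice with the same noise.

Momentum applied at communication times is used in SlowMo \citep{slowmo} and DiLoCo \citep{diloco}. Workers keep distinct parameters in elastic averaging \citep{easgd}, and Entropy-SGD \citep{entropysgd} uses an inner Langevin chain to descend a smoothed objective. Our outer iteration is a damped form of the accelerated proximal point method \citep{guler}. Geometrically distributed inner loops come from \citet{leijordan}.

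The analysis views Langevin dynamics as descent of a free energy \citep{jko}, and our one-step inequality adapts the argument of \citet{dmm}. Limiting information by adding Gaussian noise is a device from adaptive data analysis \citep{russozou}. The lower bound combines the chain of \citet{nemirovski}, a wall in the spirit of \citet{bubeck}, and a truncated likelihood ratio as in \citet{simchowitz}.

\paragraph{The Gaussian noise assumption.}
Our assumption on the noise is stronger than the usual variance bound. Some strengthening is unavoidable, since by \citep{wbss} Theorem~\ref{thm:upper} is false under a variance bound alone. Isotropic Gaussian noise is the model in the speed-up experiments of \citep{sop}, and it is the kind of noise commonly injected for differential privacy. We allow a further arbitrary noise component, but its variance is not reduced by parallelism.

\subsection{Notation}

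Vectors in $\R^d$ are bold, $\|\cdot\|$ is the Euclidean norm, and a bar denotes the average over workers. A function is $L$-smooth if its gradient is $L$-Lipschitz. The Gaussian law with mean $\mathbf m$ and covariance $\Sigma$ is $\mathcal N(\mathbf m,\Sigma)$. The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

\section{Problem formulation}\label{sec:problem}

There are $N$ workers, which start from a common point $\bx^0$ and query the same stochastic gradient oracle. The answer to a query has a law that depends only on the query point, and it is drawn afresh at every call.

An \emph{$R$-round algorithm} first selects, possibly at random, lengths $H_1,\dots,H_R$ with sum at most $T$. In round $k$, each worker makes up to $H_k$ queries in sequence. Each query may depend on everything observed in earlier rounds and on that worker's own answers in the current round. At the end of each round the workers may exchange all their information. The output $\hat\bx$ is computed after round $R$.

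Our method is Algorithm~\ref{alg:main}. It averages one vector per round and uses the usual acceleration weights, defined by $\alpha_1=1$ and $\alpha_k^2=(1-\alpha_k)\alpha_{k-1}^2$ with $\alpha_k>0$. These weights decrease and satisfy $(k+1)/2\le1/\alpha_k\le k$.

\begin{algorithm}
\caption{Translated Local SGD}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: $\bx^0$, horizon $T$, number of rounds $R\le T/2$, step-size $\eta$
\STATE Set $p=2R/T$. Draw $H_1,\dots,H_R$ independently with $\Pr(H_k=j)=p(1-p)^{j-1}$ for $j\ge1$. Redraw all of them until $\sum_kH_k\le T$.
\STATE Set $\bz^0=\bx^0$ and $\by_i^0=\bx^0$ for all $i$
\FOR{$k=1,\dots,R$}
\FOR{each worker $i$, in parallel}
\STATE $\bx_i^k=\by_i^{k-1}+\alpha_k(\bz^{k-1}-\bby^{k-1})$
\STATE take $H_k$ SGD steps of size $\eta$ from $\bx_i^k$, and call the result $\by_i^k$
\ENDFOR
\STATE communicate to compute $\bby^k$, and set $\bz^k=\bz^{k-1}+(\bby^k-\bbx^k)/(4\alpha_k)$
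\ENDFOR
\STATE Output: $\bby^R$
\end{algorithmic}
\end{algorithm}

The average $\bbx^k=(1-\alpha_k)\bby^{k-1}+\alpha_k\bz^{k-1}$ is already known to every worker. Line 6 adds the same vector to all workers, so communication leaves their differences unchanged.

Each result below uses some of the following assumptions.

\begin{assumption}[convexity]\label{asm:convex}
$f=f_1+f_2$, where $f_1$ is convex and $L$-smooth and $f_2$ is convex and $G$-Lipschitz on $\R^d$. The function $f$ has a minimizer $\bx^*$, with value $f^*$.
\end{assumption}

Either $L$ or $G$ may be zero. We fix a measurable subgradient $\bg_2$ of $f_2$ and write $\bg=\nabla f_1+\bg_2$.

\begin{assumption}[strong convexity]\label{asm:sc}
$f$ is $\mu$-strongly convex with $\mu>0$.
\end{assumption}

Together these assumptions force $L\ge\mu$, and we put $\kappa=L/\mu$.

\begin{assumption}[Gaussian noise]\label{asm:gauss}
The answer at $\bx$ is $\hbg=\bg(\bx)+\bzeta+\be$, where $\sigma>0$ and
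\[
\bzeta\sim\mathcal N\Big(\mathbf 0,\frac{\sigma^2}{d}I\Big),\qquad \E[\be\mid\bzeta]=\mathbf 0,\qquad \E\|\be\|^2\le G^2 .
\]
\end{assumption}

The law of $\be$ may depend on $\bx$. We use one constant $G$ for $f_2$ and $\be$ because they enter the bounds in the same way. If $\be=\mathbf 0$, we call the noise \emph{purely Gaussian}.

\begin{assumption}[isotropically bounded noise]\label{asm:iso}
The answer at $\bx$ is $\hbg=\bg(\bx)+\bxi$, where the law of $\bxi$ may depend on $\bx$ and
\[
\E\bxi=\mathbf 0,\qquad \E[\bxi\bxi^\top]\preceq\frac{\sigma^2}{d}I,\qquad \E\|\bxi\|^4\le K\sigma^4 .
\]
\end{assumption}

The sub-Gaussian model of \citep{sop} satisfies Assumption~\ref{asm:iso}, with a universal $K$, when the coordinates of the noise are uncorrelated.

\section{Convergence results}\label{sec:results}

\subsection{Translated Local SGD}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{asm:convex} (convexity) and~\ref{asm:gauss} (Gaussian noise) hold. Let $1\le R\le\min\{N,T/2\}$ and $0<\gamma\le1/(2L)$. Then Algorithm~\ref{alg:main} with $\eta=\gamma/R$ satisfies
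\begin{equation}\label{eq:upper}
\E f(\bby^R)-f^*\le C\left(\frac{\|\bx^0-\bx^*\|^2}{\gamma T}+\gamma\Big(\frac{\sigma^2}{R}+G^2\Big)\right).
\end{equation}
In particular, if $\|\bx^0-\bx^*\|\le D$ and $\gamma=\min\{1/(2L),\,D/\sqrt{T(\sigma^2/R+G^2)}\}$, then
\[
\E f(\bby^R)-f^*\le C\left(\frac{LD^2}{T}+\frac{GD}{\sqrt T}+\frac{\sigma D}{\sqrt{RT}}\right).
\]
\end{theorem}

With $R=N$, the right side of \eqref{eq:upper} is the standard bound for synchronized SGD with step-size $\gamma$. Restarting the algorithm gives the strongly convex case.

\begin{corollary}\label{cor:sc}
Let Assumptions~\ref{asm:convex}, \ref{asm:sc} and~\ref{asm:gauss} hold, and let $T\ge32N$. There is an algorithm with at most $4N+1$ rounds for which
\[
\E f(\hat\bx)-f^*\le 8e^{-cT/\kappa}\big(f(\bx^0)-f^*\big)+C\left(\frac{\sigma^2}{\mu NT}+\frac{G^2}{\mu T}\right).
\]
\end{corollary}

For comparison, \citep{sop} obtain the noise term $\kappa\sigma^2/(\mu NT)$ with order $\kappa N$ rounds, for smooth $f$ and a much wider class of noise.

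Here is the idea behind Theorem~\ref{thm:upper}. The workers take steps $R$ times smaller than synchronized SGD would, and the momentum recovers the lost factor. A round of SGD is an approximate proximal step on $f$, with error about $\eta\sigma^2$. Acceleration multiplies such errors by $R$ \citep{dgn}. This would give $\gamma\sigma^2$, and hence no speed-up.

With Gaussian noise, however, the same round is an almost exact proximal step on a different objective, the free energy of the joint law of the workers. Replacing $f$ by the free energy costs $\eta\sigma^2$ only once. A fixed translation preserves the entropy of the law, whereas resetting the workers to their average would destroy it. Our translation is random, but it is determined by only $d$ of the $Nd$ coordinates. We show that it costs $\eta\sigma^2/N$ per round, so $N$ rounds are affordable. The proofs are in Appendix~\ref{app:upper}.

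\subsection{A lower bound for all algorithms}

\begin{theorem}\label{thm:lower}
Let the noise be purely Gaussian, let $1\le R\le T$, and let $d\ge CR^3\log(2NT)$. The following hold for every $R$-round algorithm.
\begin{enumerate}
\item[(a)] For all $L,D>0$, there is a convex $L$-smooth $f$ with a minimizer within distance $D$ of $\bx^0$ such that
\[
\E f(\hat\bx)-f^*\ge c\min\left\{\frac{LD^2}{R^2},\frac{\sigma D}{\sqrt{RT}}\right\}+c\min\left\{LD^2,\frac{\sigma D}{\sqrt{NT}}\right\}.
\]
The same holds for convex $G$-Lipschitz functions, with $GD/R$ and $GD$ in place of $LD^2/R^2$ and $LD^2$.
\item[(b)] If $\mu>0$ and $L\ge C\mu R^2$, there is an $L$-smooth, $\mu$-strongly convex $f$ with $f(\bx^0)-f^*\le C\sigma^2/(\mu RT)$ such that
\[
\E f(\hat\bx)-f^*\ge \frac{c\,\sigma^2}{\mu RT}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Combining part (a) with Theorem~\ref{thm:upper}, applied with $\min\{N,R\}$ rounds, gives the exact trade-off.

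\begin{corollary}\label{cor:minimax}
Consider convex $L$-smooth functions with $\|\bx^0-\bx^*\|\le D$ and purely Gaussian noise. Suppose that
\[
d\ge CR^3\log(2NT),\qquad T\ge\max\left\{2R,\ \frac{RL^2D^2}{\sigma^2},\ \frac{R^3\sigma^2}{L^2D^2}\right\}.
\]
Then the smallest worst-case error of an $R$-round algorithm is
\[
\Theta\left(\frac{\sigma D}{\sqrt{T\min\{N,R\}}}\right).
\]
\end{corollary}

In this regime, the linear dependence on $N$ observed in \citep{sop} applies to every algorithm. Some lower bound on $\kappa$ is needed in Theorem~\ref{thm:lower}(b), because accelerated mini-batch methods need far fewer than $N$ rounds on well-conditioned problems.

\subsection{Beyond Gaussian noise}

A worker can make its noise nearly Gaussian without communicating. It averages a local batch, estimates the covariance, and adds the variance that is missing.

\begin{theorem}\label{thm:general}
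Let $f$ be convex and $L$-smooth with $\|\bx^0-\bx^*\|\le D$, and let Assumption~\ref{asm:iso} (isotropically bounded noise) hold. There is an integer $b=b(d,N,K)$ such that, for every $T\ge4bN$, an $N$-round algorithm achieves
\[
\E f(\hat\bx)-f^*\le C\left(\frac{\sigma D}{\sqrt{NT}}+\frac{bLD^2}{T}\right).
\]
The algorithm uses no knowledge of the noise other than $\sigma$ and $K$.
\end{theorem}

The number of rounds and the leading constant are again free of $d$ and $T$. The proof, in Appendix~\ref{app:general}, does not give an explicit value of $b$. For strongly anisotropic noise, the parameter $\sigma^2$ of Assumption~\ref{asm:iso} can exceed the total variance by a factor of up to $d$.

\section{Conclusion}\label{sec:conclusion}

Under isotropic Gaussian noise, $N$ communication rounds match the guarantee of synchronized SGD on convex problems, smooth or not. In high dimension and for long horizons, no algorithm achieves a linear speed-up with $o(N)$ rounds. The polynomial dependence on $T$ in the variance-bounded model is therefore caused by the shape of the noise. We do not know the number of rounds required for anisotropic Gaussian noise when the target rate is expressed through its total variance. We also leave open whether the term $LD^2/T$ can be accelerated without further communication.

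\appendix

\section{Translated Local SGD}\label{app:upper}

We work under the hypotheses of Theorem~\ref{thm:upper}. Until the last step of its proof we omit the redrawing in line 2, so that $H_1,\dots,H_R$ are independent. Define
\[
s=\frac\eta p,\qquad \tau=\frac{\eta\sigma^2}{2Nd},\qquad q=\frac{4s\eta\sigma^2}{N},\qquad S=Rs\eta(\sigma^2+9G^2),\qquad \delta=\frac{\eta\sigma^2}{N}+\eta G^2+L\eta^2\sigma^2 .
\]
Note that $s\ge\eta$, $sR^2=\gamma T/2$ and $\eta L\le1/(2R)$.

\subsection{Preliminaries}

\paragraph{Configurations.}
A configuration $Y=(\by_1,\dots,\by_N)$ is an element of the $Nd$-dimensional Euclidean space $\HH$ with norm $\|Y\|^2=\frac1N\sum_i\|\by_i\|^2$. We identify $\bv\in\R^d$ with the diagonal element $(\bv,\dots,\bv)$. This identification is an isometry, and averaging is the orthogonal projection onto the diagonal.

Put $F(Y)=\frac1N\sum_if(\by_i)$, and define $F_1$ and $F_2$ in the same way. On $\HH$, the function $F_1$ is $L$-smooth, $F_2$ is $G$-Lipschitz, and $\bg(Y)=(\bg(\by_i))_i$ is a subgradient of $F$. We split one simultaneous SGD step into three parts:
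\begin{equation}\label{eq:split}
Y^\circ=Y-\eta\bg(Y),\qquad \tilde Y^+=Y^\circ-\eta\bzeta,\qquad Y^+=\tilde Y^+-\eta\be .
\end{equation}
Here $\bzeta$ and $\be$ collect the noise of all workers. The vector $\eta\bzeta$ is independent of $Y$ and has law $\mathcal N(0,2\eta\tau I)$ on $\HH$. Also $\E[\be\mid Y,\bzeta]=0$ and $\E\|\be\|^2\le G^2$.

We write $X^k$ and $Y^k$ for the configurations at the start and end of round $k$. We write $\tilde Y^k$ for the middle term of \eqref{eq:split} in the last step of that round, and set $\tilde Y^0=Y^0$. Thus
\begin{equation}\label{eq:tilde}
\E\|Y^k-\tilde Y^k\|^2\le\eta^2G^2 .
\end{equation}

\paragraph{Free energy.}
All laws on $\HH$ considered below have finite second moments. Let $m(\rho)$ be the mean of a law $\rho$ and $\Var(\rho)$ its total variance. Let $\Ent(\rho)=\int\rho\log\rho$ be its negative entropy, which is $+\infty$ if there is no density. The free energy is
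\[
\F(\rho)=\int F\,d\rho+\tau\Ent(\rho).
\]
Let $W$ be the $2$-Wasserstein distance, and let $W_c$ be the same distance after both laws have been centered. Expanding the square in any coupling gives
\begin{equation}\label{eq:center}
W^2(\rho,\nu)=\|m(\rho)-m(\nu)\|^2+W_c^2(\rho,\nu).
\end{equation}
We use two known facts.
\begin{enumerate}
\item[(F1)] \emph{Displacement convexity} \citep{mccann}. Let $\rho$ and $\nu$ have finite entropy, let $(Y,U)$ be their optimal coupling, and let $\alpha\in[0,1]$. Then the law of $(1-\alpha)Y+\alpha U$ has $\Ent$ at most $(1-\alpha)\Ent(\rho)+\alpha\Ent(\nu)$. Since $F$ is convex, the same inequality holds for $\F$.
\item[(F2)] \emph{Heat flow} (\citep[Lemma 5]{dmm}; see also \citep[Chapter 11]{ags}). If $\rho'=\rho*\mathcal N(0,2hI)$ and $\Ent(\nu)<\infty$, then $2h(\Ent(\rho')-\Ent(\nu))\le W^2(\rho,\nu)-W^2(\rho',\nu)$.
\end{enumerate}
Finally, $\mathcal P$ denotes the set of laws with finite entropy whose mean lies on the diagonal.

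\subsection{Sketch of proof}

Theorem~\ref{thm:upper} follows from four lemmas, which are proved in the next subsection.

\paragraph{Consensus error.}
Although the workers are never averaged, they separate only diffusively.

\begin{lemma}\label{lem:spread}
For $k\le R$, we have $\E\|Y^k-\bby^k\|^2\le S$.
\end{lemma}

\paragraph{One round as a proximal step.}
The next inequality has no error term of order $s\eta\sigma^2$. This is where the Gaussian noise is used.

\begin{lemma}\label{lem:round}
Iterate \eqref{eq:split} from a law $\rho_0$. Let $\tilde\rho_j$ and $\rho_j$ be the laws of $\tilde Y^+$ and $Y^+$ in step $j$, and let $J$ have the law of $H_1$. If $\Ent(\nu)<\infty$, then
\[
2s\,\E_J\big[\F(\tilde\rho_J)-\F(\nu)\big]\le W^2(\rho_0,\nu)-\E_JW^2(\rho_J,\nu)+2\eta G\,\E_JW(\rho_0,\rho_J)+3s\delta .
\]
\end{lemma}

\paragraph{The cost of communication.}
We would like to condition on the averages, so that the translations become deterministic. But the conditional law would then have no density. We therefore condition on noisy versions of the averages, which appear only in the analysis. Let $\bom_j,\bom_j'\sim\mathcal N(\mathbf 0,(q/d)I_d)$ be independent of each other and of the algorithm, and let
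\[
\cG_k=\text{the $\sigma$-field generated by }\big(H_j,\ \bby^j+\bom_j,\ \alpha_j\bz^j+\bom'_j\big)_{1\le j\le k}.
\]
Let $\pi_k$ be the conditional law of $\tilde Y^k$ given $\cG_k$, and put $\Phi_k=\E\F(\pi_k)$. The algorithm and these observations are symmetric in the workers. Hence the conditional means of all configurations lie on the diagonal.

\begin{lemma}\label{lem:recursion}
Let $\nu\in\mathcal P$ have mean $\bu$, and put $Z_k=\E\|\bz^k-\bu\|^2$. For $1\le k\le R$, the number $\Phi_k$ is finite and
\[
\frac{\Phi_k-\F(\nu)}{\alpha_k^2}+\frac2sZ_k\le\frac2sZ_0+CR^3\delta+\frac{CR}{s}\big(S+\Var(\nu)\big).
\]
\end{lemma}

\paragraph{Returning to the objective.}
A point mass at $\bx^*$ has infinite free energy, and a narrow Gaussian around $\bx^*$ would cost a factor $\log T$. The following comparison law avoids this loss. Define
\[
P(\rho)=\frac{\|m(\rho)-\bx^*\|^2+R\Var(\rho)}{25\,sR^2}.
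\]

\begin{lemma}\label{lem:compare}
There is $\nu\in\mathcal P$ such that $P(\nu)\le2\eta\sigma^2$ and, for every $\rho\in\mathcal P$,
\[
\F(\rho)-\F(\nu)\ge\frac12\Big(\int F\,d\rho-f^*\Big)-\frac14P(\rho)-\eta\sigma^2 .
\]
\end{lemma}

\subsection{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
For $Y,Y'\in\HH$, write $\bg(Y)-\bg(Y')=V_1+V_2$, where $V_1$ and $V_2$ come from $F_1$ and $F_2$. Convexity and smoothness give $\|V_1\|^2\le L\langle V_1,Y-Y'\rangle$. Also $\langle V_2,Y-Y'\rangle\ge0$ and $\|V_2\|\le2G$. Since $\eta L\le1$,
\begin{align*}
\|Y-Y'-\eta(V_1+V_2)\|^2&\le\|Y-Y'\|^2-2\eta\langle V_1,Y-Y'\rangle+2\eta^2\|V_1\|^2+8\eta^2G^2\\
&\le\|Y-Y'\|^2+8\eta^2G^2 .
\end{align*}
Take $Y'$ to be the average of $Y$, so that $Y'-\eta\bg(Y')$ is diagonal. Including the noise, one step increases the expected squared distance to the diagonal by at most $\eta^2(\sigma^2+9G^2)$. Translations do not change this distance. The first $k$ rounds contain $k/p\le Rs/\eta$ steps in expectation, and their lengths are independent of the noise. This proves the lemma.
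\end{proof}

The same calculation with $Y'=\bx^*$ and the zero subgradient there shows that second moments grow at most linearly within a round. In particular, all iterates have finite second moments.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Consider one step of \eqref{eq:split}, and put $r=\|Y^\circ-Y\|$. For any $U\in\HH$,
\begin{align*}
2\eta\langle\bg(Y),Y^\circ-U\rangle&=\|Y-U\|^2-\|Y^\circ-U\|^2-r^2,\\
\langle\bg(Y),Y^\circ-U\rangle&\ge F_1(Y^\circ)+F_2(Y)-F(U)-\tfrac L2r^2-Gr .
\end{align*}
As $\eta L\le1/2$ and $2\eta Gr-r^2/2\le2\eta^2G^2$, these give
\[
2\eta\big(F_1(Y^\circ)+F_2(Y)-F(U)\big)\le\|Y-U\|^2-\|Y^\circ-U\|^2+2\eta^2G^2 .
\]
Take expectations under an optimal coupling of $Y\sim\rho_{j-1}$ and $U\sim\nu$. The right side is then at most $W^2(\rho_{j-1},\nu)-W^2(\rho^\circ,\nu)+2\eta^2G^2$, where $\rho^\circ$ is the law of $Y^\circ$.

For the Gaussian part of the step, smoothness gives $\E F_1(\tilde Y^+)\le\E F_1(Y^\circ)+L\eta^2\sigma^2/2$, and (F2) applies with $h=\eta\tau$. For the last part, couple $U$ optimally to $\tilde Y^+$, conditionally independently of $\be$ given $\tilde Y^+$. The cross term vanishes, so $W^2(\rho_j,\nu)\le W^2(\tilde\rho_j,\nu)+\eta^2G^2$. Adding the three parts,
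\[
2\eta\Big(\int F_1\,d\tilde\rho_j+\int F_2\,d\rho_{j-1}+\tau\Ent(\tilde\rho_j)-\F(\nu)\Big)\le W^2(\rho_{j-1},\nu)-W^2(\rho_j,\nu)+3\eta\delta .
\]
Multiply by $(1-p)^{j-1}$ and sum over $j\ge1$. The series converge, because second moments grow linearly and each $\tilde\rho_j$ is a convolution with a fixed Gaussian. We get
\[
2s\,\E_J\Big[\int F_1\,d\tilde\rho_J+\int F_2\,d\rho_{J-1}+\tau\Ent(\tilde\rho_J)-\F(\nu)\Big]\le W^2(\rho_0,\nu)-\E_JW^2(\rho_J,\nu)+3s\delta .
\]
It remains to shift the index in the $F_2$ term. The memoryless property, the Lipschitz bound and Jensen's inequality give
\begin{align*}
\E_J\int F_2\,d\rho_{J-1}&=p\int F_2\,d\rho_0+(1-p)\,\E_J\int F_2\,d\rho_J\\
&\ge\E_J\int F_2\,d\tilde\rho_J-pG\,\E_JW(\rho_0,\rho_J).
\end{align*}
Since $sp=\eta$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recursion}]
We argue by induction on $k$. Write $\alpha=\alpha_k$ and $\bv=\bby^k-\bbx^k$. Let $\cG^-$ be generated by $\cG_{k-1}$ and $H_k$. For a random vector $V$, define the seminorm
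\[
\sd(V)=\big(\E\|V-\E[V\mid\cG^-]\|^2\big)^{1/2}.
\]
For variables determined before the local steps of round $k$, conditioning on $\cG^-$ is the same as conditioning on $\cG_{k-1}$. The last noisy observations in $\cG_{k-1}$ and the inequality $\alpha_k\le\alpha_{k-1}$ give
\begin{equation}\label{eq:known}
\sd(\bby^{k-1})\le\sqrt q,\qquad\sd(\alpha\bz^{k-1})\le\sqrt q,\qquad\sd(\bbx^k)\le2\sqrt q .
\end{equation}
For $k=1$ these vectors are deterministic. In the same way, Lemma~\ref{lem:spread} and \eqref{eq:tilde} give
\begin{equation}\label{eq:varpi}
\big(\E\Var(\pi_j)\big)^{1/2}\le\eta G+\sqrt S+\sqrt q\qquad(0\le j\le R).
\end{equation}

Let $\rho^{\rm in}$, $\rho^{\rm out}$ and $\tilde\rho$ be the conditional laws of $X^k$, $Y^k$ and $\tilde Y^k$ given $\cG^-$. Let $\nu_k$ be the interpolation in (F1) between $\pi_{k-1}$ and $\nu$, with weight $\alpha$ on $\nu$. The optimal coupling is unique because $\nu$ has a density, so $\nu_k$ depends measurably on $\pi_{k-1}$. For $k=1$ we have $\nu_1=\nu$, and terms with the factor $1-\alpha_1$ are omitted. Put
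\[
A^2=\E W_c^2(\rho^{\rm in},\nu_k),\qquad B^2=\E W_c^2(\rho^{\rm out},\nu_k),\qquad\Lambda=A+4\sqrt q+\eta G .
\]

\emph{Step 1: fluctuations.}
We have $X^k-\tilde Y^{k-1}=(Y^{k-1}-\tilde Y^{k-1})+\alpha(\bz^{k-1}-\bby^{k-1})$. By \eqref{eq:tilde} and \eqref{eq:known}, this implies $\E W_c^2(\rho^{\rm in},\pi_{k-1})\le(\eta G+2\sqrt q)^2$. Also
\[
W_c(\pi_{k-1},\nu_k)\le\alpha\big(\Var(\pi_{k-1})^{1/2}+\Var(\nu)^{1/2}\big).
\]
Using \eqref{eq:varpi} and $q+\eta^2G^2\le4s\delta$, we obtain
\begin{equation}\label{eq:Lambda}
\Lambda^2\le Cs\delta+C\alpha^2\big(S+\Var(\nu)\big).
\end{equation}
Next, $\E W_c^2(\rho^{\rm in},\rho^{\rm out})\le(A+B)^2$. Averaging is a linear contraction, so $\sd(\bby^k)\le\sd(\bbx^k)+A+B$. With \eqref{eq:known} and $\alpha\bz^k=\alpha\bz^{k-1}+\bv/4$, this yields
\begin{equation}\label{eq:fluct}
\max\big\{\sd(\bby^k),\ \sd(\bv),\ \sd(\alpha\bz^k)\big\}\le B+\Lambda .
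\end{equation}

\emph{Step 2: descent.}
Let $\ba=\E[\bz^{k-1}\mid\cG^-]-\bu$, $\br=\E[\bv\mid\cG^-]$ and $M^2=\E\|\br\|^2$. Then
\[
m(\rho^{\rm in})-m(\nu_k)=\alpha\ba+\bb,\qquad m(\rho^{\rm out})-m(\nu_k)=\alpha\ba+\bb+\br,
\]
where $\bb=(1-\alpha)\E[Y^{k-1}-\tilde Y^{k-1}\mid\cG^-]$ satisfies $\E\|\bb\|^2\le\eta^2G^2$. By \eqref{eq:center},
\[
\E\big[W^2(\rho^{\rm in},\nu_k)-W^2(\rho^{\rm out},\nu_k)\big]\le A^2-B^2-M^2-2\alpha\E\langle\ba,\br\rangle+2\eta GM,
\]
and $\E W(\rho^{\rm in},\rho^{\rm out})\le M+A+B$. Given $\cG_{k-1}$, round $k$ runs the chain \eqref{eq:split} from $\rho^{\rm in}$ for an independent geometric time. So Lemma~\ref{lem:round} applies with comparison law $\nu_k$. Together with (F1), it gives
\begin{equation}\label{eq:descent}
2s\big[\E\F(\tilde\rho)-(1-\alpha)\Phi_{k-1}-\alpha\F(\nu)\big]\le-B^2-M^2-2\alpha\E\langle\ba,\br\rangle+C\Lambda(B+M+\Lambda)+3s\delta .
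\end{equation}

\emph{Step 3: momentum.}
Expand the update of $\bz$, and split each factor into its conditional mean and its fluctuation. By \eqref{eq:known} and \eqref{eq:fluct},
\begin{align}
4\alpha^2(Z_k-Z_{k-1})&=2\alpha\E\langle\bz^{k-1}-\bu,\bv\rangle+\tfrac14\E\|\bv\|^2\notag\\
&\le2\alpha\E\langle\ba,\br\rangle+2\sqrt q\,(B+\Lambda)+\tfrac14M^2+\tfrac14(B+\Lambda)^2 .\label{eq:momentum}
\end{align}

\emph{Step 4: information.}
Passing from $\cG^-$ to $\cG_k$ reveals $V+(\bom_k,\bom'_k)$, where $V=(\bby^k,\alpha\bz^k)\in\R^{2d}$. This leaves the expected value of $F$ unchanged. It increases the expected value of $\Ent$ by the mutual information between $\tilde Y^k$ and the new observation, conditional on $\cG^-$. This information is at most
\[
\E\,\mathrm{KL}\Big(\mathcal N\big(V,\tfrac qdI\big)\,\Big\|\,\mathcal N\big(\E[V\mid\cG^-],\tfrac qdI\big)\Big)=\frac{d}{2q}\sd(V)^2\le\frac dq(B+\Lambda)^2 .
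\]
Hence $\Phi_k$ is finite. Since $2s\tau d/q=1/4$,
\begin{equation}\label{eq:information}
2s\big[\Phi_k-\E\F(\tilde\rho)\big]\le\tfrac14(B+\Lambda)^2 .
\end{equation}

\emph{Step 5: summation.}
Add \eqref{eq:descent}, \eqref{eq:momentum} and \eqref{eq:information}. The inner products cancel, and the right side is at most
\[
-\tfrac12B^2-\tfrac34M^2+C\Lambda(B+M+\Lambda)+3s\delta\le C\Lambda^2+3s\delta .
\]
Insert \eqref{eq:Lambda} and divide by $2s\alpha^2$:
\[
\frac{\Phi_k-\F(\nu)}{\alpha_k^2}+\frac2sZ_k\le\frac{1-\alpha_k}{\alpha_k^2}\big(\Phi_{k-1}-\F(\nu)\big)+\frac2sZ_{k-1}+\frac{C\delta}{\alpha_k^2}+\frac Cs\big(S+\Var(\nu)\big).
\]
The first coefficient on the right is $0$ for $k=1$ and $\alpha_{k-1}^{-2}$ for $k\ge2$. The inequalities therefore telescope, and $\alpha_k^{-2}\le R^2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
The functional $\Psi=\F+P$ is bounded below on $\mathcal P$. Indeed $F\ge f^*$, and the entropy $-\Ent(\rho)$ grows at most logarithmically in $\Var(\rho)$. Choose $\nu\in\mathcal P$ with $\Psi(\nu)\le\inf_{\mathcal P}\Psi+\eta\sigma^2/2$.

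Given $\rho\in\mathcal P$, let $\rho'\in\mathcal P$ be the law of $(Y+\bx^*)/2$ for $Y\sim\rho$. Then $P(\rho')=P(\rho)/4$ and $\Ent(\rho')=\Ent(\rho)+Nd\log2$. By convexity of $F$ and the bound $\tau Nd\log2\le\eta\sigma^2/2$,
\[
\F(\nu)+P(\nu)\le\Psi(\rho')+\frac{\eta\sigma^2}2\le\F(\rho)-\frac12\Big(\int F\,d\rho-f^*\Big)+\frac14P(\rho)+\eta\sigma^2 .
\]
Dropping $P(\nu)\ge0$ gives the stated inequality. Taking $\rho=\nu$ instead gives $P(\nu)\le\frac43\eta\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put
\[
\varepsilon=\frac{\|\bx^0-\bx^*\|^2}{sR^2}+\eta\sigma^2+R\eta G^2=\frac{2\|\bx^0-\bx^*\|^2}{\gamma T}+\gamma\Big(\frac{\sigma^2}R+G^2\Big).
\]
Since $R\le N$ and $RL\eta\le1/2$, we have $R\delta\le2\varepsilon$. Take $\nu$ from Lemma~\ref{lem:compare}, with mean $\bu$. Each of $S$, $q$, $\eta^2G^2$ and $\Var(\nu)$ is at most $CsR\varepsilon$. Both $\|\bu-\bx^*\|^2$ and $Z_0$ are at most $CsR^2\varepsilon$. Lemma~\ref{lem:recursion} thus gives
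\begin{equation}\label{eq:telescoped}
\frac{\Phi_k-\F(\nu)}{\alpha_k^2}+\frac2sZ_k\le CR^2\varepsilon\qquad(1\le k\le R).
\end{equation}

Let $Z_*=\max_{0\le k\le R}Z_k$. The updates imply $\bby^k=(1-\alpha_k)\bby^{k-1}+\alpha_k(4\bz^k-3\bz^{k-1})$, so $\E\|\bby^k-\bu\|^2\le49Z_*$ by induction. With \eqref{eq:tilde} and \eqref{eq:varpi}, we get
\[
\frac14\E P(\pi_k)\le\frac{98Z_*+CsR^2\varepsilon}{100\,sR^2}\le\frac{Z_*}{sR^2}+C\varepsilon .
\]
Apply Lemma~\ref{lem:compare} to $\rho=\pi_k$, take expectations, and substitute in \eqref{eq:telescoped}. Using $\alpha_k^{-2}\le R^2$,
\[
\frac{\E F(\tilde Y^k)-f^*}{2\alpha_k^2}+\frac2sZ_k\le\frac{Z_*}s+CR^2\varepsilon\qquad(1\le k\le R).
\]
The first term is nonnegative. Maximizing over $k$, and recalling the bound on $Z_0$, gives $Z_*\le CsR^2\varepsilon$. Taking $k=R$ and using $\alpha_R\le2/R$ then gives $\E F(\tilde Y^R)-f^*\le C\varepsilon$.

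The last noise term $\eta\be$ is conditionally centered, so it increases the expectation of $F$ by at most $L\eta^2G^2/2+\eta G^2\le2\varepsilon$. By convexity,
\[
\E f(\bby^R)-f^*\le\E F(Y^R)-f^*\le C\varepsilon .
\]

Finally, $\E\sum_kH_k=T/2$, so the event $\sum_kH_k\le T$ has probability at least $1/2$. The redrawing in line 2 conditions on this event. Since $f(\bby^R)-f^*\ge0$, it at most doubles the expected error.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
Let $C_0\ge1$ be the constant in \eqref{eq:upper}. Put $T_*=\lceil32C_0\kappa\rceil$ and $J=\lfloor T/(2T_*)\rfloor$. Run Algorithm~\ref{alg:main} in stages $j=J-1,\dots,0$, each starting from the previous output, with
\[
T_j=\max\{T_*,\lfloor2^{-j-2}T\rfloor\},\qquad R_j=\lceil2^{-j}N\rceil,\qquad\gamma_j=\frac{16C_0}{\mu T_j}\le\frac1{2L}.
\]
Then $\sum_jT_j\le T$ and $T_j\ge2^{-j-3}T$. We have $T_j\ge2R_j$. This is clear when $R_j=1$, and otherwise it follows from $R_j\le2^{1-j}N$ and $T\ge32N$.

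The stages with $R_j=1$ come first. One worker runs them alone and then broadcasts the result. The total number of rounds is thus at most $1+\sum_{j\ge0}2^{1-j}N=4N+1$.

Let $\epsilon_j$ be the expected error after stage $j$, with $\epsilon_J=f(\bx^0)-f^*$. Strong convexity gives $\|\bx-\bx^*\|^2\le2(f(\bx)-f^*)/\mu$, so \eqref{eq:upper} implies
\[
\epsilon_j\le\frac{\epsilon_{j+1}}8+\frac{C4^j}{\mu T}\Big(\frac{\sigma^2}N+G^2\Big).
\]
Unrolling gives $\epsilon_0\le8^{-J}\epsilon_J+C(\sigma^2/N+G^2)/(\mu T)$, and $8^{-J}\le8e^{-cT/\kappa}$.
\end{proof}

\section{The lower bound}\label{app:lower}

We take $\bx^0=\mathbf 0$ and derive Theorem~\ref{thm:lower} from the following statement.

\begin{lemma}\label{lem:phases}
Let the noise be purely Gaussian. Consider an algorithm with $k$ phases, in each of which every worker makes at most $H$ queries without communicating. Suppose its output is one of the queries of the last phase. Let $D>0$, $0<\Gamma\le\sigma/(20\sqrt H)$ and $d\ge Ck^3\log(2NHk)$. Then there is a convex function $f$ that is $\Gamma$-Lipschitz and $(90\Gamma k/D)$-smooth, has a minimizer of norm at most $D$, and satisfies
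\[
f(\mathbf 0)-f^*\le\frac{\Gamma D}{k},\qquad\E f(\hat\bx)-f^*\ge\frac{\Gamma D}{72k}.
\]
\end{lemma}

The function hides $k$ orthonormal directions, which must be found in order. Within one phase, a worker can find only a vector weakly correlated with the current direction. Using that vector to reach the next direction requires a long move away from the hidden subspace. There, a wall masks the rest of the function.

\subsection{The hard function}

Let $\bu_1,\dots,\bu_k$ be orthonormal, and let $P_i$ be the projection orthogonal to $\bu_1,\dots,\bu_i$. Put
\[
\theta=\frac1{6\sqrt k},\qquad\beta=\frac\theta{12k},\qquad x_j=\langle\bu_j,\bx\rangle,\qquad n_i=\sqrt{1+\|P_i\bx\|^2}.
\]

\paragraph{The wall.}
For $0\le i\le k$, define
\[
w_i(\bx)=\max\Big\{\langle\bv,\bx\rangle+\sqrt{1-\|\bv\|^2}\ :\ \|\bv\|\le1,\ |\langle\bv,\bu_j\rangle|\le\beta\text{ for }j\le i\Big\}.
\]
This is the conjugate of a $1$-strongly convex function. So it is convex and $1$-smooth, and its gradient is the maximizer $\bv$. Write $v_j=\langle\bv,\bu_j\rangle$ and $\varrho=(1-\sum_{j\le i}v_j^2)^{1/2}$. Maximizing first over $P_i\bv$ gives
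\begin{equation}\label{eq:wall}
w_i(\bx)=\max_{|v_1|,\dots,|v_i|\le\beta}\Big\{\sum_{j\le i}v_jx_j+\varrho\,n_i\Big\},\qquad\nabla w_i(\bx)=\sum_{j\le i}v_j\bu_j+\varrho\,\frac{P_i\bx}{n_i},
\end{equation}
where the second formula uses the maximizing $v_j$. In particular,
\begin{equation}\label{eq:wallbounds}
1\le n_i\le w_i(\bx)\le n_i+\beta\sum_{j\le i}|x_j|,\qquad\Big\|\nabla w_i(\bx)-\frac{P_i\bx}{n_i}\Big\|\le2\beta\sqrt k .
\end{equation}

\paragraph{The chain.}
Let $\smax(t_1,\dots,t_i)$ be the maximum of $\sum_j\lambda_jt_j-\frac{\theta^2}2\sum_j\lambda_j^2$ over probability vectors $\lambda$. This function is convex, nondecreasing, $\theta^{-2}$-smooth and $1$-Lipschitz in the maximum norm. Its value lies between $\max_jt_j-\theta^2/2$ and $\max_jt_j$. By the optimality conditions, an entry at least $\theta^2$ below the largest one has $\lambda_j=0$. Such an entry can be deleted without changing the value or the gradient. Define
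\[
\ell_j(\bx)=3-\frac jk+\theta x_j,\qquad\phi_i=\smax(\ell_1,\dots,\ell_i),\qquad\phi_i^\circ=\smax\Big(\ell_1,\dots,\ell_{i-1},3-\frac ik\Big).
\]
Both $\phi_i$ and $\phi_i^\circ$ are convex, $\theta$-Lipschitz and $1$-smooth.

\paragraph{Joining the two.}
For $w>0$, let $\psi(\phi,w)=w\chi(\phi/w)$, where
\[
\chi(t)=\begin{cases}1,&t\le\frac12,\\1+\frac12(t-\frac12)^2,&\frac12\le t\le\frac32,\\t,&t\ge\frac32.\end{cases}
\]
As the perspective of a convex function, $\psi$ is convex, and $\psi\ge\max\{\phi,w\}$. Let $a=a(\phi,w)$ be $\phi/w-1/2$ clipped to $[0,1]$. Then
\begin{equation}\label{eq:psi}
\partial_\phi\psi=a,\qquad\partial_w\psi=1-\frac{a+a^2}2,\qquad|\partial_\phi a|\le\frac1w,\qquad|\partial_wa|\le\frac3{2w},
\end{equation}
the last two wherever the derivatives exist. So $\psi$ is nondecreasing in both arguments. Define
\[
h_i=\psi(\phi_i,w_i),\qquad h_i^\circ=\psi(\phi_i^\circ,w_{i-1}).
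\]
The function $h_i$ depends only on $\bu_1,\dots,\bu_i$, and $h_i^\circ$ only on $\bu_1,\dots,\bu_{i-1}$. By \eqref{eq:psi}, $h_k$ is convex and $1$-Lipschitz, with smoothness constant at most $2+(3/2+\theta)^2\le5$.

We will consider two conditions on a point $\bx$:
\[
(\mathrm I_i)\quad|x_i|\le\theta n_{i-1},\qquad\qquad(\mathrm{II}_i)\quad|x_j|\le\beta n_i\ \text{ for all }j>i .
\]

\begin{lemma}\label{lem:hard}
The following hold.
\begin{enumerate}
\item[(a)] Under $(\mathrm I_i)$, $\|\nabla h_i(\bx)-\nabla h_i^\circ(\bx)\|\le7\theta$.
\item[(b)] Under $(\mathrm I_i)$ and $(\mathrm{II}_i)$, $\nabla h_k(\bx)=\nabla h_i(\bx)$.
\item[(c)] $h_k$ has a minimizer of norm at most $18k$. Moreover, $1\le\min h_k\le5/4$ and $h_k(\mathbf 0)\le3$.
\item[(d)] Under $(\mathrm I_k)$, $h_k(\bx)\ge7/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $n_i^2=n_{i-1}^2-x_i^2$, condition $(\mathrm I_i)$ implies $0\le n_{i-1}-n_i\le\theta^2n_{i-1}$ and $n_{i-1}\le2n_i$.

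(a) We have $\|P_i\bx/n_i-P_{i-1}\bx/n_{i-1}\|\le\theta+\theta^2$. So \eqref{eq:wallbounds} gives $\|\nabla w_i-\nabla w_{i-1}\|\le3\theta$. Taking $v_i=0$ in \eqref{eq:wall} shows that $0\le w_{i-1}-w_i\le\theta^2n_{i-1}$. Also $|\phi_i-\phi_i^\circ|\le\theta^2n_{i-1}$. Both walls are at least $n_{i-1}/2$, so by \eqref{eq:psi} the two values of $a$ differ by at most $5\theta^2$. The chain gradients have norm at most $\theta$. The total difference is therefore at most $3\theta+2\theta+\frac{15}2\theta^2\le7\theta$.

(b) By \eqref{eq:wall} and $(\mathrm{II}_i)$, the maximizer defining $w_i(\bx)$ is feasible for $w_k(\bx)$. The two walls thus have the same value and gradient at $\bx$.

If $n_i\le10$, then for $j>i$ we have $\ell_i-\ell_j\ge1/k-30\theta^2=6\theta^2$. The entries with $j>i$ can then be deleted from $\phi_k$.

If $n_i>10$, then for $j>i$ we have $\ell_j\le3+\theta\beta n_i\le w_i/2-\theta^2$. When $\max_{j\le k}\ell_j\ge w_i/2$, these entries can again be deleted. Otherwise both $\phi_i$ and $\phi_k$ are below $w_i/2$, and both gradients equal $\nabla w_i(\bx)$.

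(c) By \eqref{eq:wall}, $w_k$ is nondecreasing in $n_k$ and in each $|x_j|$. So removing $P_k\bx$, or lowering a positive $x_j$ to zero, does not increase $h_k$. Neither does raising a coordinate $x_j<-3/\theta$ to $-3/\theta$. Indeed, $\ell_j$ stays nonpositive, so either this entry can be deleted, or all entries are below $1/2$ and $h_k=w_k$.

Hence there is a minimizer of the form $\sum_jx_j\bu_j$ with $-3/\theta\le x_j\le0$. Its norm is at most $3\sqrt k/\theta=18k$. At the point $-(3/\theta)\sum_j\bu_j$ we have $h_k=w_k\le1+3k\beta/\theta=5/4$. Finally, $h_k\ge w_k\ge1$ and $h_k(\mathbf 0)\le\chi(3)=3$.

(d) If $n_k\ge2$, then $h_k\ge w_k\ge2$. Otherwise $n_{k-1}\le4$, and $h_k\ge\phi_k\ge2-4\theta^2-\theta^2/2\ge7/4$.
\end{proof}

\subsection{Progress in one phase}

\begin{proof}[Proof of Lemma~\ref{lem:phases}]
Choose the frame $\bu_1,\dots,\bu_k$ uniformly at random, and let
\[
f(\bx)=\frac{\Gamma D}{18k}\,h_k\Big(\frac{18k}D\bx\Big).
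\]
All the claims except the bound on the output follow from the previous subsection. Rescale the queries by $18k/D$, so that the answer at $\bx$ is $\Gamma\nabla h_k(\bx)+\bzeta$. Condition on the internal randomness of the algorithm.

Consider an auxiliary run in which queries in phase $i$ are answered by $\Gamma\nabla h_i(\bx)+\bzeta$. We show that, with probability at least $1/2$, every query in every phase $i$ of this run satisfies $(\mathrm I_i)$ and $(\mathrm{II}_i)$. We use the standard bound $\Pr(|\langle\bu,\bx\rangle|>t\|\bx\|)\le2e^{-mt^2/2}$ for $\bu$ uniform on the unit sphere of $\R^m$, always with $m\ge d/2$.

Fix a phase $i$ and a worker. Condition on $\bu_1,\dots,\bu_{i-1}$ and on all earlier phases. Then $\bu_i$ is uniform on the unit sphere in the range of $P_{i-1}$. Let $\mathcal A$ be the event that one of this worker's queries in phase $i$ violates $(\mathrm I_i)$. We compare two joint laws of $\bu_i$ and the worker's answers.

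Under $\mathbb Q$, all answers use $h_i^\circ$. The queries are then independent of $\bu_i$, so $\mathbb Q(\mathcal A)\le2He^{-\theta^2d/4}$.

Under $\mathbb P$, answers use $h_i$ at queries satisfying $(\mathrm I_i)$, and $h_i^\circ$ at all others. This agrees with the auxiliary run up to the first violation, so $\mathbb P(\mathcal A)$ is the probability we must bound.

By Lemma~\ref{lem:hard}(a), the conditional means of each answer under $\mathbb P$ and $\mathbb Q$ differ by at most $7\Gamma\theta$. For two Gaussians with covariance $(\sigma^2/d)I$ and means at distance $r$, the likelihood ratio has second moment $e^{dr^2/\sigma^2}$. Conditioning successively on the answers,
\[
\E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\le\exp\Big(\frac{49H\Gamma^2\theta^2d}{\sigma^2}\Big)\le e^{\theta^2d/8}.
\]
The Cauchy--Schwarz inequality gives $\mathbb P(\mathcal A)\le\sqrt{2H}\,e^{-\theta^2d/16}$.

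Next, given $\bu_1,\dots,\bu_i$, the queries in phase $i$ of the auxiliary run are independent of the later directions. Each query therefore violates $(\mathrm{II}_i)$ with probability at most $2ke^{-\beta^2d/4}$. The total probability of a violation is at most
\[
Nk\sqrt{2H}\,e^{-\theta^2d/16}+2NHk^2e^{-\beta^2d/4}.
\]
This is at most $1/2$ when $d\ge Ck^3\log(2NHk)$.

Couple the true and auxiliary runs by using the same noise. If there is no violation, they coincide, by Lemma~\ref{lem:hard}(b) and induction over the queries. The output then satisfies $(\mathrm I_k)$, and parts (c) and (d) give $f(\hat\bx)-f^*\ge\Gamma D/(36k)$. The expected error, averaged over the frame, is thus at least $\Gamma D/(72k)$. Some fixed frame attains this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $H=\lceil T/R\rceil\le2T/R$. Give the algorithm an extra communication at every multiple of $H$, and treat its output as a query in one final phase. After padding with empty phases, it has the form required in Lemma~\ref{lem:phases} with $k=2R+1$.

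(a) The choice $\Gamma=\min\{LD/(90k),\ \sigma/(20\sqrt H)\}$ gives the first term. For the second, let a single worker simulate the whole algorithm and then query its output. Apply the lemma with $k=1$, $H=NT+1$ and the same formula for $\Gamma$. The larger of the two bounds is at least half their sum. For Lipschitz functions, replace $LD/(90k)$ by $G$.

(b) Take $\Gamma=\sigma/(20\sqrt H)$ and $D=\Gamma/(72k\mu)$. An algorithm run on $f+\frac\mu2\|\cdot\|^2$ can be simulated with the oracle for $f$, by adding $\mu\bx$ to each answer. Let $f$ be the function given by Lemma~\ref{lem:phases} for this simulation. The function $f+\frac\mu2\|\cdot\|^2$ is $\mu$-strongly convex and $C\mu k^2$-smooth. Its minimum lies between $f^*$ and $f^*+\mu D^2/2$. So its initial error is at most $72\mu D^2$, and the expected error of the output is at least
\[
\frac{\Gamma D}{72k}-\frac{\mu D^2}2=\frac{\mu D^2}2 .
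\]
Finally, $\mu D^2$ is within universal constant factors of $\sigma^2/(\mu RT)$.
\end{proof}

\section{Non-Gaussian noise}\label{app:general}

The central limit theorem makes a batch average only approximately Gaussian. The next lemma turns this approximation into the exact decomposition required by Assumption~\ref{asm:gauss}, with a batch size independent of $T$.

\begin{lemma}\label{lem:gaussianize}
Under Assumption~\ref{asm:iso}, there is $b=b(d,N,K)$ with the following property. From $2b$ queries at $\bx$, a worker can form a vector with the law of $\bg(\bx)+\bzeta+\be$, where
\[
\bzeta\sim\mathcal N\Big(\mathbf 0,\frac{\sigma_1^2}dI\Big),\qquad\E[\be\mid\bzeta]=\mathbf 0,\qquad\E\|\be\|^2\le\frac{\sigma^2}{bN}.
\]
Here $0<\sigma_1^2\le2\sigma^2/b$, and $\sigma_1$ does not depend on $\bx$.
\end{lemma}

\begin{proof}
By scaling, assume $\sigma^2=d$, so that the noise covariance satisfies $\Sigma\preceq I$. Put $\lambda=1/(11N)$. Write the average of the first $b$ answers as $\bg(\bx)+U/\sqrt b$. Let $\hat\Sigma$ be the sample covariance of the other $b$ answers, with its eigenvalues clipped to $[0,1]$. Given the answers, draw independently
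\[
Z_1\sim\mathcal N(\mathbf 0,I-\hat\Sigma),\qquad Z_2\sim\mathcal N(\mathbf 0,I),\qquad Z_3\sim\mathcal N(\mathbf 0,2I),\qquad B\sim\mathrm{Bernoulli}(\lambda).
\]
Add $(Z_1+Z_2+BZ_3)/\sqrt b$ to the average. The result is $\bg(\bx)+V/\sqrt b$, where $V=U+Z_1+Z_2+BZ_3$ has mean zero.

Let $\varphi_t$ be the density of $\mathcal N(\mathbf 0,tI)$. We claim that, for large $b$, the density of $V$ is at least $(1-2\lambda)\varphi_2$ everywhere.

Since $\E\|U+Z_1\|^2\le2d$, we have $\|U+Z_1\|\le2\sqrt d$ with probability at least $1/2$. The event $B=1$ thus contributes at least $\frac\lambda2\min_{\|\by\|\le2\sqrt d}\varphi_3(\bv-\by)$ to the density at $\bv$. This exceeds $\varphi_2(\bv)$ outside a ball whose radius depends only on $d$ and $\lambda$.

To treat the inside of this ball, take any sequence of admissible noise laws with $b\to\infty$. Pass to a subsequence along which $\Sigma$ converges. By the fourth-moment bound, Lyapunov's central limit theorem applies to $U$, and $\hat\Sigma-\Sigma\to0$ in probability. As $U$ and $Z_1$ are independent, $U+Z_1$ converges in law to $\mathcal N(\mathbf 0,I)$. The density of $U+Z_1+Z_2$ then converges to $\varphi_2$ uniformly on the ball.

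It follows that one value $b=b(d,N,K)$ ensures, for all admissible laws, that this density is at least $(1-\lambda)\varphi_2$ on the ball and that $\operatorname{tr}\Sigma-\E\operatorname{tr}\hat\Sigma\le\lambda d$. The event $B=0$ now gives the claim inside the ball. We also obtain $\E\|V\|^2\le(2+3\lambda)d$.

By the claim, $V$ has the law of $B'Z+(1-B')V'$, where $B'\sim\mathrm{Bernoulli}(1-2\lambda)$, $Z\sim\mathcal N(\mathbf 0,2I)$ and $V'$ are independent. Since $V$ and $Z$ are centered, so is $V'$. In this representation $\E[V\mid Z]=(1-2\lambda)Z$, and
\[
\E\|V-(1-2\lambda)Z\|^2\le(2+3\lambda)d-2(1-2\lambda)^2d\le11\lambda d=\frac dN .
\]
Take $\bzeta=(1-2\lambda)Z/\sqrt b$ and $\be=V/\sqrt b-\bzeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Run Algorithm~\ref{alg:main} with the oracle of Lemma~\ref{lem:gaussianize}, with $R=N$ and horizon $T'=\lfloor T/(2b)\rfloor$. We have $T'\ge2N$ and $T'\ge T/(4b)$. Assumptions~\ref{asm:convex} and~\ref{asm:gauss} hold with $f_2=0$, noise level $\sigma_1$ and $G^2=\sigma^2/(bN)$. Theorem~\ref{thm:upper} bounds the expected error by
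\[
C\left(\frac{LD^2}{T'}+\frac{\sigma D}{\sqrt{bNT'}}\right)\le C\left(\frac{bLD^2}T+\frac{\sigma D}{\sqrt{NT}}\right).\qedhere
\]
\end{proof}

\end{document}
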